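\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assump}{Assumption}

\newcommand{\halmos}{\hfill$\Box$}
\newenvironment{pro}{\noindent\textit{Proof:}}{\halmos\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sb}{\mathcal{S}_\beta}

\begin{document}

\title{On limit points and complexity of high-order coordinate
  descent: arbitrary dynamics on polynomials and sharpness of the
  $O(\varepsilon^{-(p+1)})$ bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic coordinate descent with quadratic regularization converges to a
single point whenever a polynomial is minimized over a box, and it
reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$
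iterations. For regularization of order $p+1>2$, Amaral, Andreani,
Birgin, Marcondes, and Mart\'{\i}nez obtained weaker guarantees:
stationarity of the limit points and the bound
$O(\varepsilon^{-(p+1)})$. Both losses are shown here to be real.
First, given any polynomial differential equation with an open set of
uniformly bounded solutions, an explicit polynomial is constructed on
which the iterates, from an open set of starting points, are
asymptotic to a rescaled solution of that equation. This holds for the
cyclic order and, with two blocks, for random and greedy selection.
The limit points may fill a circle, a torus or, with suitably permuted
sweeps, a copy of any compact connected set. Convergence fails even
for a polynomial in four variables that is convex on the box. Second,
the bound $O(\varepsilon^{-(p+1)})$ is attained on a fixed box in
fixed dimension, with subproblems solved to global optimality. It is
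attained by the cyclic order with three or more blocks, and by every
predetermined essentially cyclic order if three blocks have more than
one variable. Random orders need only $O(\varepsilon^{-2})$ iterations.
\end{abstract}

\section{Introduction} \label{introduction}

A coordinate descent (CD) method improves one block of variables at a
time. Powell~\cite{powell} showed that, with three blocks, exact block
minimization may cycle without approaching stationarity. The usual
remedy is a quadratic penalty on the step~\cite{gs}. With this penalty,
$O(\varepsilon^{-2})$ iterations produce a projected gradient smaller
than~$\varepsilon$. Moreover, on polynomial and, more generally,
semialgebraic problems, bounded sequences generated by cyclic proximal
methods have finite length and converge to one
point~\cite{abs,bst,xy}. The latter result, based on the
Kurdyka--{\L}ojasiewicz inequality, underlies much of the current
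theory of nonconvex block methods.

Amaral, Andreani, Birgin, Marcondes, and Mart\'{\i}nez~\cite{aabmm}
proposed to employ, in each block, a model of order~$p$ regularized by
the $(p+1)$th power of the step. For $p=2$ this is a block cubic Newton
method, of which random and greedy versions have also been
studied~\cite{cristofari,hdrn,zld}. In the full space such models work
very well. They lower the complexity to
$O(\varepsilon^{-(p+1)/p})$~\cite{bgmst}, and cubic regularization
converges to a single point under the Kurdyka--{\L}ojasiewicz
property~\cite{zwl}. For the block method, however, the analysis
of~\cite{aabmm} gives only stationarity of the limit points and the
bound $O(\varepsilon^{-(p+1)})$, which deteriorates with~$p$. The
authors of~\cite{aabmm} suspected that the deterioration is a real
trace of Powell's phenomenon. In support, they showed that their method
can follow Powell's cycle for a number of iterations that grows
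with~$p$, although not with~$1/\varepsilon$. Later, the bound
$O(\varepsilon^{-2})$ was obtained for $p=2$ with
greedy~\cite{cristofari} and random~\cite{zld} selection, while
$O(\varepsilon^{-3})$ remained the reference for cyclic
selection~\cite[Table~1]{cristofari}. We are not aware of a matching
lower bound, nor of a result that decides whether the iterates converge
on polynomial problems. Both questions are answered in this paper.

The first answer is that the Kurdyka--{\L}ojasiewicz theory breaks down
as soon as the regularization exponent exceeds~2. For a polynomial
vector field~$V$, we write down a sum of squares on which high-order CD
integrates the equation $\dot\omega=V(\omega)$ over an infinite time
interval (Theorem~\ref{flow}). Thus a method that enforces sufficient
descent on a polynomial may display periodic motion, quasiperiodic
motion, or the motion of the Lorenz system. The behavior occurs for an
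open set of starting points and for all parameters, models, and inexact
subproblem solutions allowed in~\cite{aabmm}. If the variables may be
permuted from sweep to sweep, every compact connected set appears as a
set of limit points (Theorem~\ref{continuum}). Convexity does not
restore convergence (Theorem~\ref{convex}).

The second answer is that the exponent $p+1$ is exact. The arguments
of~\cite{aabmm} imply that the $(p+1)$th powers of the projected
gradient norms are summable. We prove that every monotone rate
compatible with this summability is a lower bound for some problem on a
fixed box (Theorem~\ref{lower}). Since random selection has
complexity $O(\varepsilon^{-2})$ for every~$p$ (Theorem~\ref{upper}),
cyclic and random CD are separated by the exponent of~$\varepsilon$.
The familiar separation for first-order methods~\cite{sunye} is instead
a factor that depends on the dimension.

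Nonconvergent descent trajectories were known for smooth nonanalytic
functions, both for gradient flows (see~\cite{ama}) and for exact
alternating minimization~\cite{bp}. Those functions are not
semialgebraic. Our first construction is guided by two known ideas:
alternating minimization resembles a gradient method in a variable
metric~\cite{laf}, and a flow with a strict Lyapunov function is a
gradient flow in a suitable metric~\cite{bcf}. The passage from
approximate to exact trajectories is a shadowing argument of the type
used in~\cite{bh}. The lower bound combines Powell's cycle with
interpolation along a prescribed sequence, as in~\cite{cgt}, and with
Whitney's device of a function that varies along a fractal arc on which
it is flat~\cite{whitney}.

Section~\ref{background} recalls the algorithm and its known
properties. Section~\ref{limits} deals with limit points and
Section~\ref{complexity} with complexity. The scope of the results is
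examined in Section~\ref{discussion}, and Section~\ref{concl} concludes.
\medskip

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
matrix norm it induces, $\|\cdot\|_\infty$ for the maximum norm, and
$P_C$ for the projection onto a closed convex set~$C$.

\section{Background on high-order coordinate descent} \label{background}

Let $\Omega\subset\R^n$ be a compact box, over which $f$ is to be
minimized. The projected gradient is
$g_P(x)=P_\Omega(x-\nabla f(x))-x$. The vectors $g_{P,I}(x)$ and
$\nabla_I f(x)$ are obtained from $g_P(x)$ and $\nabla f(x)$ by setting
to zero the components outside~$I$. We denote by $\F_p(\Lambda)$ the
class of $C^p$ functions whose partial derivatives of orders
$0,\dots,p$ are bounded by~$\Lambda$ and $\Lambda$-Lipschitz
on~$\Omega$. Every polynomial belongs to such a class. The method
of~\cite{aabmm} can be summarized as follows.
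\medskip

\noindent
\textbf{Algorithm~\ref{background}.1.} The data are an integer
$p\ge1$, numbers $\alpha,\sigma_{\min},\theta>0$ and
$\tau_2\ge\tau_1>1$, and $x^0\in\Omega$. Iteration $k=0,1,\dots$
consists of three steps.
\begin{description}
\item[Step 1.] Select a nonempty $I_k\subseteq\{1,\dots,n\}$ and put
  $\sigma\leftarrow0$. Let $M_k$ be a model of~$f$ as a function of the
  variables in~$I_k$, the other variables being fixed as in~$x^k$.
\item[Step 2.] Minimize $M_k(x)+\sigma\|x-x^k\|^{p+1}$ approximately,
  over the points of~$\Omega$ that agree with~$x^k$ outside~$I_k$. At
  the computed point~$x$, this function must not exceed $f(x^k)$ and
  the norm of its projected gradient must not exceed
  $\theta\|x-x^k\|^p$.
\item[Step 3.] If $f(x)\le f(x^k)-\alpha\|x-x^k\|^{p+1}$, put
  $x^{k+1}=x$. If not, replace $\sigma$ by
  $\max\{\sigma_{\min},\tau\sigma\}$ for some $\tau\in[\tau_1,\tau_2]$
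  and return to Step~2.
\end{description}

The model may be the Taylor polynomial of order~$p$ at~$x^k$, the
function~$f$ itself, or any model with the same order of accuracy
\cite[Assumption~2]{aabmm}. We speak of the \textit{exact Taylor
version} when Taylor polynomials are used and Step~2 returns a global
minimizer. Throughout, $s^k=x^{k+1}-x^k$.

\begin{teo} \label{known}
Suppose that $f\in\F_p(\Lambda)$. Then Algorithm~\ref{background}.1 is
well defined, the values of~$\sigma$ are bounded by a
constant~$\bar\sigma$, and there is a constant $c>0$ such that, for
all~$k$,
\begin{equation} \label{descent}
f(x^{k+1})\le f(x^k)-\alpha\|s^k\|^{p+1}
\end{equation}
and
\begin{equation} \label{residual}
\|g_{P,I_k}(x^{k+1})\|\le c\,\|s^k\|^p .
\end{equation}
The constants depend only on $n$, $\Lambda$, the accuracy constant of
the models, and the parameters of the algorithm.
\end{teo}

\begin{pro}
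See \cite[Theorems~3.1 and~4.1]{aabmm}.
\end{pro}

An order that satisfies the next assumption is called essentially
cyclic.

\begin{assump} \label{delay}
There is an integer $\bar m$ such that
$I_k\cup\dots\cup I_{k+\bar m-1}=\{1,\dots,n\}$ for all $k\ge0$.
\end{assump}

The following corollary restates the first-order guarantees
of~\cite{aabmm} in the form in which they will be shown to be optimal.

\begin{coro} \label{summable}
Suppose that $f\in\F_p(\Lambda)$ and that Assumption~\ref{delay} holds.
Then the limit points of Algorithm~\ref{background}.1 are stationary
and form a compact connected set. Moreover,
\begin{equation} \label{ellp}
\sum_{k=0}^\infty\|g_P(x^k)\|^{p+1}\le C,
\end{equation}
where $C$ depends only on $\Omega$, $\Lambda$, $\bar m$, $p$, $\alpha$,
and~$c$.
\end{coro}

\begin{pro}
By~(\ref{descent}), $\sum_k\|s^k\|^{p+1}\le2\Lambda/\alpha$. A bounded
sequence whose steps tend to zero has a compact connected set of limit
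points. Given $i$ and~$k$, take $j\in\{k,\dots,k+\bar m-1\}$ with
$i\in I_j$. Since $g_P$ is Lipschitz and $\Omega$ is bounded,
(\ref{residual}) at iteration~$j$ shows that $|[g_P(x^k)]_i|$ is at most
a constant times $\|s^k\|+\dots+\|s^{k+\bar m-1}\|$. This
gives~(\ref{ellp}), and stationarity follows.
\end{pro}

\section{Limit points on polynomial problems} \label{limits}

The proofs in this section use only two properties of the sequence, and
$p$ need not be an integer.

\begin{assump} \label{abstract}
The numbers $p>1$ and $c>0$ are given. For all~$k$, we have that
$x^k\in\Omega$, the step $s^k$ vanishes outside~$I_k$,
$f(x^{k+1})\le f(x^k)$, and (\ref{residual}) holds.
\end{assump}

By Theorem~\ref{known}, every implementation of
Algorithm~\ref{background}.1 with $p\ge2$ satisfies
Assumption~\ref{abstract} on a polynomial problem. The same is true,
with $c=(p+1)\sigma$, of the proximal method that minimizes
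$f(x)+\sigma\|x-x^k\|^{p+1}$ over each block, for any real $p>1$.

Fix an even integer $q$ such that
\begin{equation} \label{qdef}
(\min\{p,2\}-1)(q-2)\ge4 .
\end{equation}
Then $q\ge6$, and $q=6$ serves for all $p\ge2$. Let $V:\R^d\to\R^d$ be
a polynomial map such that
\begin{equation} \label{small}
\|V(w)\|\le\tfrac1{50}\quad\mbox{and}\quad\|V'(w)\|\le\tfrac1{50}
\quad\mbox{for all } w\in[-2,2]^d .
\end{equation}
This can always be arranged by multiplying~$V$ by a positive constant,
which does not change the orbits of $\dot\omega=V(\omega)$. The
variables are $x=(a,u,b,v)$, with $a,b\in\R$ and $u,v\in\R^d$, and the
box is $\Omega=[-1,1]^{2d+2}$. With the abbreviations
\[
\rho=a+b,\qquad\delta=a-b,\qquad w=u+v,\qquad
E=\rho\,(u-v)+\delta\,V(w),
\]
the objective function is
\begin{equation} \label{fV}
f_V(x)=(a-b)^2+\frac2q\,(a^q+b^q)+\|E\|^2 .
\end{equation}
Its global minimizers are the points with $a=b=0$. Among them are the
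points $\iota(w)=(0,w/2,0,w/2)$.

The first two terms of~(\ref{fV}) form a flat valley, down which $a$
and~$b$ zigzag slowly. Every move of~$a$ or~$b$ changes the sign
of~$\delta$. In order to keep $E$ small, the vector~$w$ must then
advance along~$V$, by an amount equal to the \textit{relative} decrease
of~$\rho$. These relative decreases have an infinite sum. We now make
this description rigorous.

\begin{defi} \label{phase}
An $a$-phase is a finite run of consecutive iterations in which $b$ is
never selected, $a$ is selected at least once, and the following holds
for each $j=1,\dots,d$: one of the variables $u_j$, $v_j$ is never
selected, and the other is selected at or after the last selection
of~$a$. The sign $\chi_j$ is $+1$ if the selected variable is~$u_j$ and
$-1$ if it is~$v_j$. A $b$-phase and its signs are defined by
exchanging $(a,u)$ with $(b,v)$.
\end{defi}

The exchange of $(a,u)$ with $(b,v)$ preserves $f_V$, $\rho$, and~$w$.
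It also preserves the open set $\Sb$ of the interior points
of~$\Omega$ such that
\[
0<a<\beta,\quad 0<b<\beta,\quad|\delta|<2\min\{a,b\}^{q-1},\quad
\|E\|<\min\{a,b\}^{q}.
\]
Hence the next theorem has a mirror version for $b$-phases.

\begin{teo} \label{onephase}
There are $\beta_0>0$ and $C>0$, depending only on $p$, $q$, $c$,
and~$d$, with the following property. Suppose that
Assumption~\ref{abstract} holds for~$f_V$, that $\beta\le\beta_0$, and
that an $a$-phase starts at $x\in\Sb$ with $\|w\|_\infty\le3/2$ and ends
at~$x^+$. Then:
\begin{description}
\item[(i)] all the iterates of the phase are within $Cb^{q-2}$ of~$x$,
  $x^+\in\Sb$, and $b-a^+\ge\frac12b^{q-1}$;
\item[(ii)] if, in addition, $a-b\ge\frac12b^{q-1}$, then
  $h=\log(\rho/\rho^+)$ satisfies
  \begin{equation} \label{euler}
  \tfrac12b^{q-2}\le h\le2b^{q-2}\quad\mbox{and}\quad
  \|w^+-w-h\,\mathrm{diag}(\chi)V(w)\|\le Cbh .
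  \end{equation}
\end{description}
\end{teo}

\begin{pro}
The variable $b$ is constant during the phase. Put $\lambda=b^{q-1}$.
The constants in $O(\cdot)$ depend only on $p$, $q$, $c$, and~$d$, and
$\beta_0$ is taken as small as needed. By convexity of $t\mapsto t^q$,
\[
2\lambda\delta\le\frac2q\,(a^q-b^q)\le2a^{q-1}\delta
\]
at every point with the given value of~$b$. At the first iterate, the
upper bound and the definition of~$\Sb$ give
$f_V-\frac4qb^q\le(8+O(b^2))\lambda^2$. Since $f_V$ does not increase,
the lower bound gives $(\delta+\lambda)^2+\|E\|^2\le16\lambda^2$ at all
the iterates of the phase. Using $u-v=(E-\delta V(w))/\rho$, we obtain,
at all these iterates,
\begin{equation} \label{apriori}
|\delta|\le5\lambda,\quad\|E\|\le4\lambda,\quad
a=b\,(1+O(b^{q-2})),\quad u-v=O(b^{q-2}).
\end{equation}
One of $u_j$, $v_j$ is fixed for each~$j$, so all the iterates are
within $O(b^{q-2})$ of~$x$. In particular, they lie in
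$[-\frac45,\frac45]^{2d+2}$. There the gradient is $O(\lambda)$
by~(\ref{apriori}), so $g_P=-\nabla f_V$. By~(\ref{residual})
and~(\ref{qdef}), immediately after a variable is selected, the
corresponding partial derivative is $O(b^{p(q-2)})=O(b^{q+2})$. The
relevant derivatives are
\begin{align*}
\tfrac12\,\partial_af_V&=\delta+a^{q-1}+E^T(u-v+V(w)),\\
\tfrac12\,\partial_{u_j}f_V&=\rho E_j+\delta E^T\partial_jV(w),\\
\tfrac12\,\partial_{v_j}f_V&=-\rho E_j+\delta E^T\partial_jV(w).
\end{align*}

After the last selection of~$a$, the quantity $\delta$ has its final
value~$\delta^+$. By the first formula, (\ref{small}),
and~(\ref{apriori}),
\begin{equation} \label{deltaplus}
|\delta^++\lambda|\le\left(\tfrac4{50}+O(b^3)\right)\lambda
\le\tfrac1{10}\lambda .
\end{equation}
After the last selection of $u_j$ or~$v_j$, the other two formulas give
$E_j=O(b^{q+1})+O(b^{2q-3})=O(b^{q+1})$. From then on $a$, $b$, $u_j$,
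and~$v_j$ are fixed. So $E_j$ varies only through $\delta V_j(w)$, that
is, by $O(b^{2q-3})$. Therefore $\|E^+\|=O(b^{q+1})$. Together
with~(\ref{deltaplus}), this proves~(i).

Under the hypothesis of~(ii), $\rho-\rho^+=\delta-\delta^+$ lies
between $1.4\lambda$ and $3.1\lambda$. Hence
\[
h=\frac{\delta-\delta^+}{2b}\,(1+O(b^{q-2})),
\]
and the bounds on~$h$ follow. Both $E$ and~$E^+$ are $O(b^q)$, and
$w^+-w=O(b^{q-2})$. Thus
\[
u-v=-\frac{\delta}{2b}V(w)+O(b^{q-1}),\qquad
u^+-v^+=-\frac{\delta^+}{2b}V(w)+O(b^{q-1}).
\]
The variation of~$w_j$ is $\chi_j$ times the variation of $u_j-v_j$.
Subtracting the last two equalities completes the proof.
\end{pro}

If $a$-phases and $b$-phases alternate, conclusion~(i) for one phase
provides the additional hypothesis of~(ii) for the next one. So every
phase but the first is an approximate Euler step. This leads to the
main result of the section.

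\begin{teo} \label{flow}
Let $V$ satisfy~(\ref{small}). Let $U\subset\R^d$ be a nonempty open
set such that the solutions of $\dot\omega=V(\omega)$ with
$\omega(0)\in U$ stay in $[-1,1]^d$ for all $t\ge0$. Then there is a
nonempty open set $\mathcal X\subset\Omega$ with the following
property. Suppose that Assumption~\ref{abstract} holds for~$f_V$, that
$x^0\in\mathcal X$, and that the iterations split into alternating
$a$-phases and $b$-phases whose signs are all~$+1$. Then there are a
solution~$\omega$ with $\omega(0)\in U$ and nondecreasing times $T_k$
such that
\[
T_k\to\infty,\qquad T_{k+1}-T_k\to0,\qquad
\|x^k-\iota(\omega(T_k))\|\to0 .
\]
In particular, the set of limit points of $\{x^k\}$ is the image
under~$\iota$ of the set of limit points of $\omega(t)$ as
$t\to\infty$.
\end{teo}

\begin{pro}
Take a closed ball contained in~$U$, with center $\bar w$ and
radius~$3\kappa>0$. For a small $\beta\le\beta_0$, let
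\[
\mathcal X=\{x\in\Sb \;|\; \|w-\bar w\|<\kappa\}.
\]
This open set contains the point with $a=b=\beta/2$ and
$u=v=\bar w/2$. By Theorem~\ref{onephase}(i), if $\beta$ is small, the
first phase ends at a point of~$\Sb$ with $\|w-\bar w\|<2\kappa$. Number
the later phases $\ell=0,1,\dots$ Let $\rho_\ell$ and~$w_\ell$ be the
values at the start of phase~$\ell$, and put
$t_\ell=\log(\rho_0/\rho_\ell)$ and $h_\ell=t_{\ell+1}-t_\ell$.

Let $\Phi_t$ be the flow of the field $V\circ P_{[-2,2]^d}$.
By~(\ref{small}), $\Phi_t$ is defined for all real~$t$ and is Lipschitz
with constant $e^{|t|/2}$. Put $y_\ell=\Phi_{-t_\ell}(w_\ell)$.

Suppose that $w_0,\dots,w_\ell\in[-1,1]^d$, as is the case for
$\ell=0$. Then Theorem~\ref{onephase} applies to the phases
$0,\dots,\ell$. An Euler step of length~$h$ differs from the flow by at
most~$h^2$, and the scalar variable that is fixed in phase~$j$ is smaller
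than~$\rho_{j+1}$. So~(\ref{euler}) gives, for $j\le\ell$,
\[
\|w_{j+1}-\Phi_{h_j}(w_j)\|\le C_1h_j\rho_{j+1}
=C_1\rho_0h_je^{-t_{j+1}},
\]
where $C_1=C+1$. Applying $\Phi_{t-t_{j+1}}$, we obtain, for
$0\le t\le t_j$,
\begin{equation} \label{shadow}
\|\Phi_t(y_{j+1})-\Phi_t(y_j)\|
\le C_1\rho_0h_je^{-(t+t_{j+1})/2}
\le C_1\rho_0e^{-t/2}\int_{t_j}^{t_{j+1}}e^{-\tau/2}\,d\tau .
\end{equation}
Summing with $t=0$ gives $\|y_{\ell+1}-w_0\|\le2C_1\rho_0\le4C_1\beta$,
which is at most~$\kappa$ if $\beta$ is small. Hence $y_{\ell+1}$ lies
in the chosen ball, and
$w_{\ell+1}=\Phi_{t_{\ell+1}}(y_{\ell+1})\in[-1,1]^d$. By induction,
all of this holds for every~$\ell$.

The sequence $\rho_\ell$ decreases, and
$\frac12(\rho_\ell/3)^{q-2}\le h_\ell\le2\rho_\ell^{q-2}$
by~(\ref{euler}). A positive limit of~$\rho_\ell$ would keep $h_\ell$
away from zero, which contradicts $\rho_\ell=\rho_0e^{-t_\ell}$. So
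$\rho_\ell\to0$, $t_\ell\to\infty$, and $h_\ell\to0$.

By~(\ref{shadow}), $y_\ell$ converges to a point~$y$ of the ball. Let
$\omega(t)=\Phi_t(y)$. Summing~(\ref{shadow}) over $j\ge\ell$ with
$t=t_\ell$, we find that
\[
\|\omega(t_\ell)-w_\ell\|\le2C_1\rho_\ell\to0 .
\]
Put $T_k=t_\ell$ if iteration~$k$ belongs to phase~$\ell$, and $T_k=0$
in the initial phase. The conclusion follows from
Theorem~\ref{onephase}(i) and~(\ref{apriori}).
\end{pro}

\begin{coro} \label{rules}
Let Algorithm~\ref{background}.1, with $p\ge2$, be applied to~$f_V$ from
$x^0\in\mathcal X$. The conclusion of Theorem~\ref{flow} holds in each
of the following cases:
\begin{description}
\item[(a)] single variables are selected in the cyclic order
  $a,u_1,\dots,u_d,b,v_1,\dots,v_d$;
\item[(b)] the blocks are $(a,u)$ and $(b,v)$ and each is selected
  infinitely often, as happens almost surely under uniform random
  selection;
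\item[(c)] the blocks are $(a,u)$ and $(b,v)$ and the selection is
  greedy, that is, $\|g_{P,I_k}(x^k)\|\ge\vartheta\|g_P(x^k)\|$ for a
  fixed $\vartheta>0$.
\end{description}
\end{coro}

\begin{pro}
In case~(a), each half of a sweep is a phase. In case~(b), each maximal
run of one block is a phase. In case~(c), it is enough to check that
the runs met in the induction above are finite. The
bounds~(\ref{apriori}) use only monotonicity, so they hold throughout a
run of the block $(a,u)$, whether or not it ends. They imply that
$g_P=-\nabla f_V$ and that
\[
\partial_af_V+\partial_bf_V=2(a^{q-1}+b^{q-1})+4E^T(u-v)\ge3b^{q-1}>0 .
\]
In an infinite run, (\ref{descent}) and~(\ref{residual}) would give
$g_{P,I_k}(x^k)\to0$ and hence $g_P(x^k)\to0$, a contradiction. The
other block is symmetric.
\end{pro}

\noindent
\textbf{Examples.} Let $p\ge2$ and $q=6$. If $V$ has degree at most
two, then $f_V$ has degree six. For $V(w)=(-w_2,w_1)/200$ and
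$U=\{w \;|\; \frac12<\|w\|<1\}$, we get a polynomial in six variables on
which the limit points fill a circle. Products of rotations with
rationally independent frequencies give tori of any dimension. Any
polynomial equation with an open set of uniformly bounded solutions
satisfies the hypotheses of Theorem~\ref{flow} after rescaling space
and time. In particular, there is a polynomial of degree six in eight
variables on which the iterates are asymptotic to a rescaled solution
of the Lorenz equations.
\medskip

By Corollary~\ref{summable}, the set of limit points is compact and
connected. The signs~$\chi_j$ allow us to show that its shape obeys no
other restriction. The argument resembles the proof of Riemann's
rearrangement theorem.

\begin{teo} \label{continuum}
Let $p\ge2$, $q=6$, and $V\equiv(\nu,\dots,\nu)$, where
$\nu=1/(50\sqrt d)$. There is a nonempty open set of starting points
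with the following property. For every nonempty compact connected set
$K\subset[-1,1]^d$, one can choose a permutation of the $2d+2$
variables at the start of each sweep so that the set of limit points of
Algorithm~\ref{background}.1, applied to~$f_V$ one variable at a time,
is exactly~$\iota(K)$.
\end{teo}

\begin{pro}
Take $\beta\le\beta_0$ so small that $C\beta\le\nu/2$ and that,
in Theorem~\ref{onephase}(i), a phase moves $w$ by at most~$1/8$. Start
at any $x^0\in\Sb$ with $\|w\|_\infty<1$.

Since $K$ is compact and connected, there is a sequence
$z^1,z^2,\dots$ in~$K$ with $\|z^{\mu+1}-z^\mu\|\to0$ whose set of limit
points is~$K$. To obtain it, concatenate, for $i=1,2,\dots$, finite
chains in~$K$ with links shorter than $1/i$ that visit a $1/i$-net
of~$K$. The points~$z^\mu$ will serve as successive targets.

When the target is~$z^\mu$, put $\chi_j=1$ if $w_j\le z^\mu_j$ and
$\chi_j=-1$ otherwise. The sweep selects~$a$, then $u_j$ or~$v_j$ for
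each~$j$ according to~$\chi_j$, then~$b$, and then the remaining
variables. It consists of an $a$-phase and a $b$-phase, both with
signs~$\chi$. If $\|w-z^\mu\|_\infty\le1/\mu$ at the end of the sweep,
the target becomes~$z^{\mu+1}$.

By~(\ref{euler}), every sweep but the first moves $w_j$ in the
direction~$\chi_j$. The length of the move is at most~$1/4$, and lies
between $\nu/2$ and $3\nu/2$ times the decrease of $\log\rho$. Hence
$\|w\|_\infty\le5/4$ at the end of every phase, and
Theorem~\ref{onephase} always applies. As in the proof of
Theorem~\ref{flow}, $\rho\to0$. So the lengths of the moves of
each~$w_j$ tend to zero and have an infinite sum, and therefore every
target is eventually replaced.

While the target is $z^{\mu+1}$, the quantity $|w_j-z_j^{\mu+1}|$ never
exceeds the larger of its initial value and the longest move made
during that period. Both tend to zero as $\mu\to\infty$. Thus the limit
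points of~$w$ are those of $\{z^\mu\}$. Since $a$, $b$, and $u-v$ tend
to zero, the proof is complete.
\end{pro}

The next theorem shows that convergence also fails on convex problems.
Here the rotation is produced by the cyclic order itself.

\begin{teo} \label{convex}
The polynomial
\[
f(y,z)=(y_1+y_2+y_3)^2+\tfrac13\|y\|^6
+10^{-3}\|y\|^4\left(\|y\|^2z^2-2y_1^2z\right),
\qquad y\in\R^3,\ z\in\R,
\]
is convex on $\Omega=[-1,1]^4$. Given $p\ge2$ and $c>0$, there is a
nonempty open set of starting points from which no sequence that
satisfies Assumption~\ref{abstract} with the cyclic order
$y_1,y_2,y_3,z$ converges.
\end{teo}

\begin{pro}
Write $r=\|y\|$, $e=y_1+y_2+y_3$, and $\psi=r^6z^2-2r^4y_1^2z$. The
functions $r^6$ and $r^4y_1^2$ have gradients bounded by~$6r^5$ and
Hessians bounded by~$30r^4$. Hence, for $|z|\le1$,
\begin{equation} \label{psi}
\|\nabla_y\psi\|\le18r^5,\quad\|\nabla^2_{yy}\psi\|\le90r^4,\quad
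\|\nabla_y\partial_z\psi\|\le24r^5,\quad\partial_z^2\psi=2r^6 .
\end{equation}
The Hessian of $r^6/3$ is at least $2r^4I$, and
$(2-0.09)\cdot0.002>0.024^2$. So $f-e^2$ is convex on~$\Omega$.
Therefore $f$ is convex and $\partial^2f/\partial y_i^2\ge2$.

Let $\xi=-\frac12+\frac{\sqrt3}{2}\mathrm{i}$ and
$\zeta=y_1+\xi y_2+\xi^2y_3$. Then
\begin{equation} \label{zeta}
|\zeta|^2=\tfrac32r^2-\tfrac12e^2\quad\mbox{and}\quad
y_1=\tfrac13e+\tfrac23\,\mathrm{Re}\,\zeta .
\end{equation}
For a small $\beta>0$, consider the open conditions
\begin{equation} \label{invariant}
0<r<|\zeta|<\beta\quad\mbox{and}\quad|e+r^4y_3|<r^5/100 ,
\end{equation}
which hold at $y=(t,-t,0)$ for small $t>0$. Suppose that they hold at
the start of a sweep, and let $y$, $r$, and $\zeta$ denote the values at
that moment.

Since $\partial^2f/\partial y_i^2\ge2$, a step in~$y_i$ that does not
increase~$f$ is not longer than $|\partial f/\partial y_i|$. Applying
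this three times, we see that the steps in $y_1$, $y_2$, $y_3$ are
$O(r^5)$ and that the bounds on~$y$ play no role. By~(\ref{residual}),
$\partial f/\partial y_i=O(r^{10})$ after the step in~$y_i$.
By~(\ref{psi}), the value $e_i$ of~$e$ after that step satisfies
\[
|e_i+r^4y_i|\le0.009\,r^5+O(r^9).
\]
For $i=3$, this restores the second condition in~(\ref{invariant}). The
step in~$y_i$ equals the variation of~$e$. So it differs from
$r^4(y_{i-1}-y_i)$ by at most $r^5/50$, where $y_0$ stands for~$y_3$.
Consequently,
\[
\zeta^+=\zeta\left(1+r^4(\xi-1+\epsilon)\right)
\quad\mbox{with}\quad|\epsilon|\le3/50 .
\]
If $\beta$ is small, the sweep decreases $\log|\zeta|$ by an amount in
$[r^4,2r^4]$ and increases $\varphi=\arg\zeta$ by an amount in
$[r^4/2,r^4]$. By~(\ref{zeta}), the first condition
in~(\ref{invariant}) is also restored. It follows that $y\to0$, that
$\sum r^4=\infty$ over the sweeps, and that $\varphi\to\infty$ with
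increments that tend to zero.

Now $\partial_zf=0.002\,r^6(z-z_*)$, where $z_*=y_1^2/r^2\in[0,1]$.
By~(\ref{zeta}), $z_*=\frac23\cos^2\varphi+o(1)$. Suppose that $z$
converges to~$\bar z$. There is an arc of angles, of length $\ell>0$, on
which $\frac23\cos^2\varphi-\bar z$ has constant sign and modulus at
least~$1/4$. Consider the consecutive sweeps that end in this arc
during one sufficiently late passage of~$\varphi$. Over these sweeps,
$\sum r^4\ge\ell/2$. Before and after each of their steps in~$z$, the
difference $z_*-z$ has that same sign and modulus at least~$1/5$. Since
$f$ does not increase, all these steps have the same direction. The
point $z-\partial_zf$ lies between $z$ and~$z_*$, so the projection does
not alter it. Hence (\ref{residual}) and $p\ge2$ show that each step
has length at least $c'r^3$, for a constant $c'>0$. The displacement
of~$z$ during the passage is then at least $c'\ell/(2\max r)$. This
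tends to infinity for late passages, which is impossible in~$\Omega$.
\end{pro}

\section{Complexity} \label{complexity}

In this section the variables are partitioned into $m$ blocks, and each
$I_k$ is one of them. The order is \textit{predetermined} if the
sequence $\{I_k\}$ does not depend on~$f$. It is \textit{cyclic} if it
repeats one permutation of the blocks. We study the exact Taylor
version, so that slow progress cannot be blamed on poor models or poor
subproblem solutions. Two classical results will be used.

\begin{description}
\item[Assouad's embedding theorem] \cite{assouad}, applied to the real
  line. For each $p\ge1$ there are an integer~$N_p$, a constant
  $A\ge1$, and a curve $\gamma:\R\to\R^{N_p}$ with $\gamma(0)=0$ such
  that, for all $t$ and~$t'$,
  \begin{equation} \label{snow}
  A^{-1}|t-t'|^{1/(p+1)}\le\|\gamma(t)-\gamma(t')\|
  \le A\,|t-t'|^{1/(p+1)} .
  \end{equation}
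\item[Whitney's extension theorem] \cite[Chapter~VI,
  Theorem~4]{stein}. Let $F\subset\R^n$. Suppose that polynomials
  $\pi_y$, $y\in F$, of degree at most~$p$ satisfy
  $|\partial^\mu\pi_y(y)|\le K$ and
  $|\partial^\mu(\pi_y-\pi_{y'})(y')|\le K\|y-y'\|^{p+1-|\mu|}$ for all
  $y,y'\in F$ and $|\mu|\le p$. Then there is $\phi\in C^p(\R^n)$ whose
  Taylor polynomial of order~$p$ at each $y\in F$ is~$\pi_y$. Its
  derivatives of orders $0,\dots,p$ are bounded and Lipschitz, with a
  constant that depends only on $n$, $p$, and~$K$. (The theorem is
  usually stated for closed sets. The data extend by continuity to the
  closure of~$F$.)
\end{description}

The following theorem is a converse of~(\ref{ellp}).

\begin{teo} \label{lower}
Let $n\ge N_p+3$ and $m\ge3$. Consider a predetermined order that
satisfies Assumption~\ref{delay}. Suppose that the order is cyclic, or
that at least three blocks contain more than one variable. Then there
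are $R$ and~$\Lambda$, depending only on $p$, $n$, $\bar m$, $\alpha$,
and~$\sigma_{\min}$, such that the following holds on
$\Omega=[-R,R]^n$. For every nonincreasing sequence $\varepsilon_k\ge0$
with $\sum_k\varepsilon_k^{p+1}\le1$, there are $f\in\F_p(\Lambda)$ and
$x^0\in\Omega$ for which the exact Taylor version of
Algorithm~\ref{background}.1 generates interior points with
\[
\|g_P(x^k)\|_\infty>\varepsilon_k\quad\mbox{for all } k\ge0 .
\]
\end{teo}

\begin{pro}
We prescribe the iterates first and construct~$f$ afterwards. Choose
three variables in different blocks and call them $x_1,x_2,x_3$. If the
order is not cyclic, choose them in blocks with more than one variable.
They will travel along a shrinking cycle of Powell's quadratic
\[
Q(x)=-(x_1x_2+x_1x_3+x_2x_3).
\]
The other variables form a vector $z\in\R^{n-3}$, which will follow the
curve~$\gamma$ and keep the iterates apart. We append zero components
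to~$\gamma$ if $n-3>N_p$. The letter~$C$ denotes constants that depend
only on $p$, $n$, $\bar m$, $\alpha$, and~$\sigma_{\min}$.

\smallskip
\noindent\textit{Step 1: scales.} Let $C_1=2\sqrt n\,(1+A\bar m)$ and
fix an integer $k_0\ge\max\{\bar m,(8AC_1)^{p+1}\}$. Define
\[
r_0=1,\qquad
r_{k+1}=\max\left\{\varepsilon_{k+1},\,r_k-\frac{r_k^p}{2k_0}\right\},
\qquad t_k=\sum_{j<k}r_j^{p+1}.
\]
The sequence $r_k$ is positive and nonincreasing,
$r_k\ge\varepsilon_k$, and
\begin{equation} \label{slow}
r_k-r_{k+j}\le r_k^p/2\le r_k/2\quad\mbox{for } 0\le j\le k_0 .
\end{equation}
For each~$k$, either $r_{k+1}=\varepsilon_{k+1}$ or
$r_{k+1}^{p+1}\le r_k^p=2k_0(r_k-r_{k+1})$. Hence $t_k\le2+2k_0$ for
all~$k$.

\smallskip
\noindent\textit{Step 2: Powell's cycle.} We define sign vectors
$\eta^k\in\{-1,1\}^3$ whose entries are not all equal. Let $o_k$ be the
index of the entry that differs from the other two. Let $i_0,i_1,\dots$
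be the indices in $\{1,2,3\}$ in the order in which they are selected.
Choose $\eta^0$ with $o_0\ne i_0$, and with $o_0=i_1$ in the cyclic
case.

The signs change only in the following situation. If iteration~$k$
selects $i_\ell$ and $i_{\ell+1}=o_k$, the sign with index~$i_\ell$ is
reversed. We claim that $o_k$ always differs from the first index in
$\{1,2,3\}$ selected at or after iteration~$k$. This is true for $k=0$,
and it is preserved when no reversal occurs. After a reversal, the
signs with indices $i_\ell$ and~$i_{\ell+1}$ agree. So $o_{k+1}$ is the
third index and the claim is preserved again. In particular,
$o_k\notin I_k$ for all~$k$. In the cyclic case, every selection of an
index in $\{1,2,3\}$ reverses its sign.

For $i=1,2,3$, put $x_i^0=\eta_i^0r_0$, and put
$x_i^{k+1}=\eta_i^{k+1}r_{k+1}$ whenever $i\in I_k$. Variables outside
$I_k$ keep their values. By Assumption~\ref{delay},
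$x^k_i=\eta_i^kr_{k'}$ for some $k'$ with $k-\bar m\le k'\le k$. The
derivative $\partial_iQ$ is minus the sum of the other two variables.
Their signs are equal if $i=o_k$ and opposite otherwise. So,
by~(\ref{slow}),
\begin{equation} \label{gradQ}
2r_k\le|\partial_{o_k}Q(x^k)|\le2\quad\mbox{and}\quad
\|\nabla_{I_k}Q(x^k)\|\le Cr_k^p .
\end{equation}

\smallskip
\noindent\textit{Step 3: the other variables.} Put $z^0=0$. When
iteration~$k$ selects the variable~$z_i$, choose
\[
z_i^{k+1}\in[\gamma_i(t_{k+1}),\ \gamma_i(t_{k+1})+r_{k+1}]
\]
at distance at least $r_{k+1}/(2k_0)$ from all the values $z_i^j$ with
$k-k_0<j\le k$. This is possible because $k_0$ open intervals of length
$r_{k+1}/k_0$ cannot cover a closed interval of length~$r_{k+1}$.
Assumption~\ref{delay}, (\ref{snow}), and~(\ref{slow}) give
$\|z^k-\gamma(t_k)\|\le C_1r_k$. Therefore
\begin{equation} \label{steps}
\|x^k\|\le C\quad\mbox{and}\quad\|s^k\|\le Cr_k .
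\end{equation}
For $k<l$, put $D=(t_l-t_k)^{1/(p+1)}$. We claim that
\begin{equation} \label{separation}
r_l\le r_k\le D\le C\|x^k-x^l\| .
\end{equation}
Only the last inequality needs proof. If $l-k\ge k_0$,
then~(\ref{slow}) gives $D\ge k_0^{1/(p+1)}r_k/2\ge4AC_1r_k$. Hence
\[
\|z^k-z^l\|\ge D/A-2C_1r_k\ge D/(2A).
\]
If $l-k<k_0$, then $D\le k_0r_k$. Suppose that some $z_i$ is selected in
the iterations $k,\dots,l-1$. Its last selection among them gives
$|z_i^l-z_i^k|\ge r_k/(4k_0)$. Otherwise, each of $I_k,\dots,I_{l-1}$ is
one of $\{1\}$, $\{2\}$, $\{3\}$. The order is then cyclic, and these
blocks are distinct, because every cycle selects some~$z_i$. The sign
reversed at iteration~$k$ gives $\|x^k-x^l\|\ge r_k$. This
proves~(\ref{separation}). In particular, the points~$x^k$ are distinct.

\smallskip
\noindent\textit{Step 4: the function.} By~(\ref{gradQ})
and~(\ref{steps}), there is a constant~$M$ such that
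\begin{equation} \label{accept}
Mr_k^{p+1}\ge\alpha\|s^k\|^{p+1}+\nabla_{I_k}Q(x^k)^Ts^k
\quad\mbox{for all } k.
\end{equation}
Attach to~$x^k$ the affine polynomial
\[
\pi_k(x)=-Mt_k+(h^k)^T(x-x^k),\qquad
h^k=-\nabla_{I_k}Q(x^k)-(p+1)\sigma_{\min}\|s^k\|^{p-1}s^k .
\]
We have that $\|h^k\|\le Cr_k^p$ and $t_k\le C$.
By~(\ref{separation}), for all $k\ne l$,
\[
|\pi_k(x^l)-\pi_l(x^l)|\le C\|x^k-x^l\|^{p+1}\quad\mbox{and}\quad
\|h^k-h^l\|\le C\|x^k-x^l\|^p .
\]
The higher derivatives of~$\pi_k$ vanish. So Whitney's theorem provides
a function~$\phi$ with these Taylor polynomials, and with bounds that
do not depend on $\{\varepsilon_k\}$. Let $f=Q+\phi$. Once $R$ is fixed,
$f\in\F_p(\Lambda)$ for a constant~$\Lambda$ of the required kind.

\smallskip
\noindent\textit{Step 5: the algorithm generates $\{x^k\}$.} Take
$R\ge4$ so large that $\|x^k\|\le R/2$ for all~$k$. Each block contains
at most one of $x_1,x_2,x_3$, so $Q$ is affine on each block. Hence, for
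steps~$s$ supported in~$I_k$, the Taylor model at~$x^k$ is
\[
M_k(x^k+s)=f(x^k)-(p+1)\sigma_{\min}\|s^k\|^{p-1}(s^k)^Ts .
\]
For $\sigma=0$, since $s^k\ne0$, every global minimizer has a component
equal to~$\pm R$. Thus $\|s\|\ge R/2$. The decrease of~$f$ is at most
$\|\nabla_{I_k}Q(x^k)\|\,\|s\|+2\sup|\phi|\le C(1+\|s\|)$. If $R$ is
large enough, this is smaller than $\alpha\|s\|^{p+1}$, and the trial
point is rejected.

The next value is $\sigma=\sigma_{\min}$. The regularized model is then
strictly convex, and its gradient vanishes at $s=s^k$. So the trial
point is~$x^{k+1}$. It is accepted by~(\ref{accept}), because
\[
f(x^k)-f(x^{k+1})=Mr_k^{p+1}-\nabla_{I_k}Q(x^k)^Ts^k .
\]

Finally, $h^k$ vanishes outside~$I_k$ and $o_k\notin I_k$. Therefore
$\partial_{o_k}f(x^k)=\partial_{o_k}Q(x^k)$. By~(\ref{gradQ}) and
$R\ge4$, the projection does not affect this component, and
$\|g_P(x^k)\|_\infty\ge2r_k>\varepsilon_k$.
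\end{pro}

\begin{coro} \label{sharp}
Under the hypotheses of Theorem~\ref{lower}, the largest number of
iterations needed to obtain $\|g_P(x^k)\|_\infty\le\varepsilon$, over
$f\in\F_p(\Lambda)$ and $x^0\in\Omega$, is
$\Theta(\varepsilon^{-(p+1)})$. Moreover, there is a single problem on
which this number is not $O(\varepsilon^{-\kappa})$ for any
$\kappa<p+1$.
\end{coro}

\begin{pro}
The upper bound follows from~(\ref{ellp}). For the lower bound, take
$\varepsilon_k=\varepsilon$ if $k<\lfloor\varepsilon^{-(p+1)}\rfloor$ and
$\varepsilon_k=0$ otherwise. For the last statement, let
$\varepsilon_k^{p+1}$ be a small multiple of $1/((k+2)\log^2(k+2))$.
\end{pro}

Theorem~\ref{lower} requires three blocks and an order fixed in
advance. The next theorem shows that both requirements are necessary.
Its proof is the Cauchy-point argument, which was used for $p=2$
in~\cite{cristofari}; see also~\cite{zld}. The special role of two
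blocks parallels the result of~\cite{gs} for exact minimization.

\begin{teo} \label{upper}
Let $f\in\F_p(\Lambda)$ and consider the exact Taylor version of
Algorithm~\ref{background}.1. If $m=2$ and Assumption~\ref{delay} holds,
an iterate with $\|g_P(x^k)\|\le\varepsilon$ is found in
$O(\varepsilon^{-2})$ iterations. For any~$m$, the same bound holds in
expectation if the blocks are drawn uniformly and independently, or if
each sweep follows an independent uniform permutation.
\end{teo}

\begin{pro}
Let $\Delta_k=f(x^k)-f(x^{k+1})$ and $y=g_{P,I_k}(x^k)$. For
$t\in[0,1]$, the point $x^k+ty$ is feasible, and
$\nabla f(x^k)^Ty\le-\|y\|^2$. Since $\Omega$ is bounded and
$\sigma\le\bar\sigma$, the regularized model at that point is at most
$f(x^k)-t\|y\|^2+Kt^2\|y\|^2$, for a constant $K\ge1$. Take $t=1/(2K)$.
The point $x^{k+1}$ minimizes the regularized model globally, and the
Taylor remainder there is at most $L\|s^k\|^{p+1}$ for a constant~$L$.
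So, by~(\ref{descent}),
\[
\Delta_k\ge\frac{\|y\|^2}{4K}-L\|s^k\|^{p+1}
\ge\frac{\|y\|^2}{4K}-\frac L\alpha\,\Delta_k .
\]
Using also (\ref{descent}), (\ref{residual}), and $2p\ge p+1$, we obtain
a constant~$C$ such that
\[
\|g_{P,I_k}(x^k)\|^2+\|g_{P,I_k}(x^{k+1})\|^2\le C\Delta_k .
\]
If $m=2$, then $\|g_P(x^k)\|^2\le C(\Delta_{k-1}+\Delta_k)$ whenever
$I_k\ne I_{k-1}$. This happens at least once every $\bar m$ iterations,
and $\sum_k\Delta_k\le2\Lambda$. The first statement follows.

Under either random rule, $I_{\ell m}$ is uniform conditionally on the
past. Hence $\mathbb E\sum_\ell\|g_P(x^{\ell m})\|^2\le2mC\Lambda$. The
expected number of indices~$\ell$ with
$\|g_P(x^{\ell m})\|>\varepsilon$ is therefore at most
$2mC\Lambda/\varepsilon^2$.
\end{pro}

\section{Discussion} \label{discussion}

Under regularization of order $p+1$, a step of length~$r$ costs only
$r^{p+1}$ in function value. Both of our results exploit this, but in
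different ways.

\begin{enumerate}
\item In Theorem~\ref{lower}, a step of length~$r$ changes a partial
  derivative of another block by a quantity of order~$r$. The change is
  undone before that block is visited. This requires knowing the order,
  which is why randomization removes the effect.

\item In Theorem~\ref{flow} with $q=6$, a phase moves the iterate by
  about~$b^4$ and decreases the function by about~$b^{10}$. That
  decrease pays for the cube of the step, but not for its square. No
  knowledge of the order is involved, and random or greedy selection of
  the two blocks does not help. The theorem covers every real $p>1$. So
  the quadratic proximal term in~\cite{abs,bst,xy} cannot be replaced
  by any higher power.

\item It is noted in~\cite[Section~6]{aabmm} that a high-order model may
  be combined with quadratic regularization. Our results show that this
  option changes the behavior of the method, and not only the bounds
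  that can be proved for it.

\item These are worst-case and asymptotic statements. In
  Theorem~\ref{flow} all the limit points are global minimizers, and
  the time $t_\ell$ grows only logarithmically with the number of
  phases. The function in Theorem~\ref{lower} is tailored to the
  starting point and to the parameters of the algorithm. We do not
  claim that its slow trajectory survives perturbations.
\end{enumerate}

\section{Conclusions} \label{concl}

The first-order guarantees of~\cite{aabmm} cannot be strengthened in
either of the two natural directions. On polynomial problems, the
iterates of high-order CD need not converge, and they can follow
prescribed polynomial dynamics forever. On problems with Lipschitz
derivatives of order~$p$, the cyclic method needs
$\Theta(\varepsilon^{-(p+1)})$ iterations in the worst case. Raising the
order therefore worsens its complexity, as was suspected
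in~\cite{aabmm}.

Two cases with blocks of one variable are not settled here. We do not
know whether every predetermined noncyclic order has exponent $p+1$.
Nor have we proved nonconvergence on polynomials when single variables
are drawn at random.

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the
iterates of descent methods for analytic cost functions, \textit{SIAM J.
Optim.} 16, pp. 531--547, 2005.

\bibitem{aabmm} V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes,
and J. M. Mart\'{\i}nez, On complexity and convergence of high-order
coordinate descent algorithms for smooth nonconvex box-constrained
minimization, arXiv:2009.01811.

\bibitem{assouad} P. Assouad, Plongements lipschitziens dans $\R^n$,
\textit{Bull. Soc. Math. France} 111, pp. 429--448, 1983.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of
descent methods for semi-algebraic and tame problems: proximal
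algorithms, forward-backward splitting, and regularized Gauss--Seidel
methods, \textit{Math. Program.} 137, pp. 91--129, 2013.

\bibitem{bcf} T. B\'arta, R. Chill, and E. Fa\v{s}angov\'a, Every
ordinary differential equation with a strict Lyapunov function is a
gradient system, \textit{Monatsh. Math.} 166, pp. 57--72, 2012.

\bibitem{bh} M. Bena\"{\i}m and M. W. Hirsch, Asymptotic
pseudotrajectories and chain recurrent flows, with applications,
\textit{J. Dynam. Differential Equations} 8, pp. 141--176, 1996.

\bibitem{bgmst} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'{\i}nez,
S. A. Santos, and Ph. L. Toint, Worst-case evaluation complexity for
unconstrained nonlinear optimization using high-order regularized
models, \textit{Math. Program.} 163, pp. 359--368, 2017.

\bibitem{bp} J. Bolte and E. Pauwels, Curiosities and counterexamples in
smooth convex optimization, \textit{Math. Program.} 195, pp. 553--603,
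2022.

\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating
linearized minimization for nonconvex and nonsmooth problems,
\textit{Math. Program.} 146, pp. 459--494, 2014.

\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, Sharp
worst-case evaluation complexity bounds for arbitrary-order nonconvex
optimization with inexpensive constraints, arXiv:1811.01220.

\bibitem{cristofari} A. Cristofari, Block cubic Newton with greedy
selection, arXiv:2407.18150.

\bibitem{gs} L. Grippo and M. Sciandrone, On the convergence of the block
nonlinear Gauss--Seidel method under convex constraints, \textit{Oper.
Res. Lett.} 26, pp. 127--136, 2000.

\bibitem{hdrn} F. Hanzely, N. Doikov, P. Richt\'arik, and Yu. Nesterov,
Stochastic subspace cubic Newton method, \textit{Proceedings of the 37th
International Conference on Machine Learning}, 2020.

\bibitem{laf} F. L\'eger and P.-C. Aubin-Frankowski, Gradient descent
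with a general cost, arXiv:2305.04917.

\bibitem{powell} M. J. D. Powell, On search directions for minimization
algorithms, \textit{Math. Program.} 4, pp. 193--201, 1973.

\bibitem{stein} E. M. Stein, \textit{Singular Integrals and
Differentiability Properties of Functions}, Princeton University Press,
1970.

\bibitem{sunye} R. Sun and Y. Ye, Worst-case complexity of cyclic
coordinate descent: $O(n^2)$ gap with randomized version, \textit{Math.
Program.} 185, pp. 487--520, 2021.

\bibitem{whitney} H. Whitney, A function not constant on a connected set
of critical points, \textit{Duke Math. J.} 1, pp. 514--517, 1935.

\bibitem{xy} Y. Xu and W. Yin, A block coordinate descent method for
regularized multiconvex optimization with applications to nonnegative
tensor factorization and completion, \textit{SIAM J. Imaging Sci.} 6,
pp. 1758--1789, 2013.

\bibitem{zld} J. Zhao, A. Lucchi, and N. Doikov, Cubic regularized
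subspace Newton for non-convex optimization, arXiv:2406.16666.

\bibitem{zwl} Y. Zhou, Z. Wang, and Y. Liang, Convergence of cubic
regularization for nonconvex optimization under K{\L} property,
\textit{Advances in Neural Information Processing Systems} 31, 2018.

\end{thebibliography}

\end{document}
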